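\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lev}{lev}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\MDM}{\mathrm{MDM}}

\title{Two of a Kind:\\ Efficient Domain Generalization from Pairs of Examples}
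\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training data often consist of many small datasets, each drawn from one unobserved domain. We show that datasets of size two can take the place of large ones, for every concept class that is efficiently learnable with statistical queries. Suppose that the distributions of the domains span a space of dimension $s$, as they do when there are $s$ domains, and are otherwise arbitrary. Given polynomially many same-domain pairs, a new domain can be learned in polynomial time from $\tilde O(s^5/\eps^2)$ of its own examples. This number does not depend on the dimension of the data or on the concept class. Pairs cannot be replaced by single examples, and $\Omega(s)$ examples of the new domain are necessary. As a consequence, multi-domain Massart noise can be learned to optimal error from two examples per dataset in time $f(s,\eps,\eta_b)\poly(n)$, where $\eta_b$ bounds the noise rate. For bounded $s$ this answers a question of Garg, Kalai, Ligett and Wu. We obtain similar guarantees for DNF formulas, intersections of halfspaces, and decision trees with linear splits.
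\end{abstract}

\section{Introduction}

A postal worker reads the handwriting of thousands of people and sees only a few words from each. No single writer supplies enough material to learn from. Yet the worker adapts to an unfamiliar hand after a line or two. Many learning problems have this shape: there are many users, clinics or devices, and each contributes a handful of examples.

Garg, Kalai, Ligett and Wu \cite{GKLW} proposed a PAC model for such data, in which each dataset is drawn from a single latent domain. They showed that the grouping of examples into datasets can make difficult problems tractable. Their algorithms for label noise and for decision trees first learn inside each dataset, so each dataset must be large enough to learn from on its own. They asked whether, for label noise, a constant number of examples per dataset could suffice. Behind this lies a basic question about learning from many sources: \emph{can an efficient learner use many tiny datasets in place of a large one?} Positive answers are known for linear regression with well-behaved covariates. In distribution-free classification, the general answers that we know of are information-theoretic.

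We give a positive answer for every class that is efficiently learnable with statistical queries (SQ). Such classes include halfspaces with no margin assumption, decision lists, and constant-degree polynomial threshold functions. Our one structural parameter is the \emph{rank} $s$, the dimension of the linear span of the domains' distributions. The rank is at most $s$ if there are $s$ domains. It is also at most $s$ if there are infinitely many domains, each a mixture of the same $s$ unknown populations. The distributions themselves are unrestricted, and different domains may follow different concepts.

Our first and main result is that polynomially many datasets of size \emph{two} reduce the cost of learning a new domain to $\tilde O(s^5/\eps^2)$ examples, with polynomial running time (Theorem~\ref{thm:main} and Corollary~\ref{cor:fewshot}). The difficulty is one of precision. An SQ learner on $n$-bit examples needs expectations to within $1/\poly(n)$, and so few examples cannot locate the new domain that precisely, even inside a known $s$-dimensional space. We show that a rough location is enough to answer every query precisely for some \emph{reweighting} of the new domain. The algorithm never finds out which reweighting it is using, and a distribution-free learner does not need to know.

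Our second result concerns the multi-domain Massart model of \cite{GKLW}, in which all domains share a concept and each has its own noise rate. With one example per dataset, two domains already capture the whole standard Massart model, where learning halfspaces to optimal error is cryptographically hard \cite{DKMR}. With two examples per dataset, we reach optimal error for every SQ learnable class. The time is polynomial for each fixed $s$, and the exponent of $n$ does not depend on $s$. If the datasets have size polynomial in $s$, still independent of $n$, then the time is polynomial in all parameters (Theorem~\ref{thm:massart}).

Finally, we treat targets that are complicated overall but simple on the union of any two domains, and prove the same two kinds of guarantee (Theorem~\ref{thm:pairwise}). This covers DNF formulas, intersections of halfspaces, and decision trees with linear splits. For the decision tree model of \cite{GKLW} itself, a direct algorithm learns from pairs in fully polynomial time (Theorem~\ref{thm:trees}).

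\section{Related Work}

The closest work is on mixtures of linear regressions with small batches. Kong et al.~\cite{Kong} use many tasks with two examples each to find the span of $s$ regression vectors, and then use a few larger tasks to locate the vectors in that span. Jain et al.~\cite{Jain} allow the tasks to have different covariate distributions, under moment and conditioning assumptions. We take from them this division of labor between small and larger datasets. In their settings a rough estimate of a parameter or a gradient is directly useful. For a general SQ learner it is not.

The sample complexity of learning to learn has been studied since Baxter \cite{Baxter}. Aliakbarpour et al.~\cite{Ali} show that very few examples per task suffice for halfspaces over a shared linear representation, without an efficient algorithm. Dwork, Hu and Shao \cite{DHS} characterize how many domains are needed, and Hanashiro, Shetty and Jaillet \cite{HSJ} study statistical rates for several distributions with bounded label noise. Identifying an arbitrary mixture of $s$ distributions requires groups of size $2s-1$ \cite{RSS,VS}, so our pairs do not in general determine the domains.

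Pairs that are independent given a hidden class also appear in co-training \cite{BM} and contrastive learning \cite{TKH}. Balcan and Blum \cite{BB} learn two linearly separable classes from such pairs in polynomial time under any distribution. Theorem~\ref{thm:pairwise} can be seen as a counterpart for many hidden classes.

Halfspaces are SQ learnable \cite{Kearns,BFKV,DuV}, and SQ learnability does not imply a low-dimensional linear representation \cite{Patel}. Under Massart noise of rate at most $\eta_b$, halfspaces can be learned to error $\eta_b+\eps$ \cite{DGT}, but not to optimal error if Learning with Errors is subexponentially hard \cite{DKMR}. Without grouped examples, there is cryptographic evidence of hardness for DNF formulas and intersections of halfspaces \cite{DV}, and for decision trees \cite{Vardi}.

Our proof uses two known tools. The first is the update rule behind regularity lemmas and multicalibration \cite{TTV,HKRR}, which Kim et al.~\cite{Kim} applied to distribution shift. The second is the barycentric spanner of Awerbuch and Kleinberg \cite{AK}. Arguing through an indistinguishable distribution that is never constructed is in the spirit of the dense model theorem \cite{RTTV}.

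\section{Definitions}

We write $[s]=\{1,\ldots,s\}$, $v[i]$ for a coordinate of a vector, $e_i$ for a standard basis vector, $\|\cdot\|$ for the Euclidean norm, and $1_G$ for the indicator of a set $G$. Examples lie in $\cX=\{0,1\}^n$, which may encode rational points. Labels lie in $\cY=\{0,1\}$, and $\Omega=\cX\times\cY$. For a distribution $P$ on labeled examples, $\err_P(h)=\Pr_P[h(x)\ne y]$. We call $P$ \emph{noiseless} for a class $\cC$ if $\err_P(c)=0$ for some $c\in\cC$. Throughout, $\eps,\delta\in(0,1/2]$, and arithmetic on real numbers has unit cost.

\subsection{Domains, rank and leverage}

We use the model of \cite{GKLW}. There is a distribution $\rho$ on $\cX\times\cY\times\cZ$, where $\cZ$ is a countable set of domains. Domain $z$ has probability $\nu(z)>0$ and conditional distribution $D_z$ on $\Omega$. A \emph{dataset of size $m$} is produced by drawing $z\sim\nu$ and then drawing $m$ independent examples from $D_z$. The learner receives independent datasets and never sees $z$. A \emph{pair} is a dataset of size two. The \emph{pooled distribution} is $Q=\E_z D_z$.

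For $f:\Omega\to\reals$, let $Mf\in L^2(\nu)$ be the function $Mf(z)=\E_{D_z}f$, and let $H$ be the range of $M$. Inner products in $H$ can be estimated from pairs $(\omega,\omega')$, because
\begin{equation}\label{eq:pair}
\langle Mf,Mg\rangle=\E[f(\omega)g(\omega')].
\end{equation}

\begin{definition}[Rank and leverage]
The \emph{rank} of $\rho$ is the dimension of the linear span of the distributions $D_z$, which equals $\dim H$. The \emph{leverage} $\lev(P)$ of a signed measure $P$ on $\Omega$ is the least $A$ such that $|\E_Pf|\le A\|Mf\|$ for all $f$.
\end{definition}

Leverage is a norm on the span of the $D_z$ and is infinite outside it. It measures how well $P$ is represented by the training domains. Every probability distribution has leverage at least $1$, and typical domains have small leverage.

\begin{observation}\label{obs:basic}
Let $\rho$ have rank at most $s$.
\begin{enumerate}
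\item[(i)] $\E_z\lev(D_z)^2\le s$, and $\lev(D_z)\le\nu(z)^{-1/2}$ for every $z$.
\item[(ii)] There is a function $\phi:\Omega\to H$ with $Mf=\E_Q[f\phi]$ for all $f$, and $\E_Q\|\phi\|^2\le s$.
\end{enumerate}
\end{observation}

\begin{proof}
If $(\psi_i)$ is an orthonormal basis of $H$, then $\lev(D_z)^2=\sum_i\psi_i(z)^2$, whose mean is $\dim H$. Also $\nu(z)Mf(z)^2\le\|Mf\|^2$. This gives (i). For (ii), put $\phi(\omega)=M1_{\{\omega\}}/Q(\omega)$ on the support of $Q$. Then $\E_Q\|\phi\|^2$ is the sum of the squared singular values of $M:L^2(Q)\to H$. At most $s$ of them are nonzero, and each is at most $1$ by Jensen's inequality.
\end{proof}

\subsection{Statistical queries}

A \emph{statistical query} to $P$ with tolerance $\tau$ is a function $f:\Omega\to[-1,1]$. Any number within $\tau$ of $\E_Pf$ is a valid answer \cite{Kearns}.

\begin{definition}[SQ learnability]
A class $\cC$ is \emph{SQ learnable} if there is a randomized algorithm $\cL$ with the following property. For every noiseless $P$, given valid answers to its queries with tolerance $\tau=1/\poly(n,1/\eps)$, it outputs $h$ with $\err_P(h)\le\eps$ with probability at least $1-\delta$. Its running time, and the time to evaluate its queries and its output, are $\poly(n,1/\eps,\log(1/\delta))$.
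\end{definition}

The mild dependence on $\delta$ is no restriction, since one can repeat a learner and test each output with one more query. Constants in our running times may depend on $\cL$.

\section{Learning a New Domain from Pairs}\label{sec:main}

In this section the goal is to learn one target distribution $P$. The learner has many pairs from $\rho$, but only a few coarse queries to $P$.

\paragraph{Assumption $LR(\cC,s,A)$.} The rank of $\rho$ is at most $s$, and $P$ is a probability distribution that is noiseless for $\cC$ and has $\lev(P)\le A$. The learner knows $s$ and $A$. Nothing is assumed about the labels of the training domains.

\medskip
Let $\cL$ be an SQ learner for $\cC$ with accuracy $\eps/3$, and let $\tau\le1$ be its tolerance. Let $J$ be the least integer with $(4s)^{-J}\le\tau/100$, and put
\[
\lambda=\frac{\eps}{60s^2},\qquad q=\Bigl\lceil s\log_2\frac{2A}{\lambda}\Bigr\rceil,\qquad \xi=\frac{\lambda\tau}{100JAs}.
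\]
A \emph{coarse query} is a statistical query to $P$ with tolerance $\lambda/2$. Note that $\lambda$ and $q$ depend on neither $n$ nor $\cL$.

By Lemma~\ref{lem:coord} below, pairs let us compute \emph{coordinates} $u\in\reals^s$ for each vector $Mg$ that we encounter, up to a small error and one unknown isometry. The algorithm maintains a model $r:\Omega\to\reals^s$ of $\phi$ in these coordinates. It also maintains an invertible $s\times s$ matrix $B$ and a vector $\alpha\in\reals^s$, which records the approximate value of $P$ on each column of $B$. To \emph{swap in} a vector $u$ with value $\beta$, it finds the index $i$ that maximizes $|(B^{-1}u)[i]|$, replaces column $i$ by $u$, and sets $\alpha[i]=\beta$. To \emph{audit} a function $g:\Omega\to[-1,1]$, it does the following.
\begin{itemize}
\item Compute coordinates $u$ for $Mg$ and an estimate $\hat u$ of $\E_Q[gr]$, each to within $\xi/8$. Let $\Delta=u-\hat u$.
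\item If $\|\Delta\|>\xi$, \emph{update} $r$ to $r+g\Delta$ and start a new round.
\item Otherwise, if $\|B^{-1}u\|_\infty>2$, make the coarse query $g$, swap in $u$ with the answer as its value, and start a new round.
\item Otherwise $g$ \emph{passes}.
\end{itemize}
The following algorithm (\textbf{LFP}) learns from pairs.
\begin{enumerate}
\item Start with $r=0$, $B=(\lambda/A)I$ and $\alpha=0$. Each round consists of steps 2--5.
\item If $\|B^{-1}(\lambda/A)e_j\|_\infty>2$ for some $j$, swap in $(\lambda/A)e_j$ with value $0$ and start a new round.
\item Define the following functions on $\Omega$, and a set $G\subseteq\Omega$:
\[
v=B^{-1}r,\qquad \mu=\langle\alpha,v\rangle,\qquad G=\{\mu>4s\lambda\|v\|_1\}.
\]
On $G$ let $w=s\lambda v/\mu$. A \emph{monomial} is a function $1_G\,w[i_1]\cdots w[i_j]$ with $0\le j<J$.
\item Audit $\sign(v[i])$ for each $i\in[s]$. Audit $1-1_G$. Audit every monomial.
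\item Run $\cL$ afresh. When it asks a query $f$, audit $fg$ for every monomial $g$. Then estimate $\E_Q[1_G\mu f]$ and $\E_Q[1_G\mu]$ to within $\tau/100$, and answer with their ratio. If $\cL$ finishes, output its hypothesis.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $\cC$ be SQ learnable, and assume $LR(\cC,s,A)$.
\begin{enumerate}
\item[(a)] Given pairs from $\rho$, LFP makes at most $q$ coarse queries, runs in time $\poly(n,s,A,1/\eps,\log(1/\delta))$, and with probability at least $1-\delta$ outputs $h$ with $\err_P(h)\le\eps$.
\item[(b)] Given pairs from $\rho$ and no access to $P$, one can compute a list of $(sA/\eps)^{O(s\log 2s)}\log(1/\delta)$ hypotheses that contains such an $h$ with probability at least $1-\delta$. The time is $\poly(n,s,A,1/\eps)$ per hypothesis.
\end{enumerate}
\end{theorem}

The idea of the proof is as follows. As far as the audited functions can tell, $P$ has density $\mu^*=\mu+\langle\theta,v\rangle$ with respect to $Q$, where $\theta$ is the unknown error in $\alpha$. The difference between $\mu$ and $\mu^*$ may be far larger than $\tau$. On $G$, however, the ratio $\mu/\mu^*$ is positive and is a rapidly converging power series in $w$. Because we audit every monomial, we have in effect audited this ratio for all possible $\theta$ at once. The answers given to $\cL$ are therefore valid for $P$ reweighted by $1_G\,\mu/\mu^*$, and that distribution is still noiseless.

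\begin{proof}
Let $R=\lceil 2s/\xi^2\rceil+q+1$. We abort the algorithm if it exceeds $R$ rounds or $q$ swaps, or if the lengths $\|\Delta\|$ of its updates sum to more than $2s/\xi$. We run $\cL$ with failure probability $\delta'=\delta/(2R(9/\tau)^s)$, and abort if it exceeds its time bound.

\emph{Running time.} The number of monomials is at most $(4s)^J\le400s/\tau$. Each is bounded by $1$, since $\|w\|_1<1/4$ on $G$. Hence there are polynomially many audits. To evaluate $r$ at a point we evaluate its successive versions in order, so the costs of the updates add. The cap on updates gives $\|r\|\le2s/\xi$ everywhere. After step 2 we have
\begin{equation}\label{eq:inverse}
\|B^{-1}x\|_\infty\le(2A/\lambda)\|x\|_1\qquad\text{for all }x\in\reals^s.
\end{equation}
Since also $\|\alpha\|_\infty\le2$, every function whose mean we estimate is polynomially bounded. We use fresh data for each estimate. By Hoeffding's inequality and Lemma~\ref{lem:coord}, polynomial time suffices for the following event to have probability at least $1-\delta/2$: every estimate has its stated accuracy, and there is a linear isometry $O:H\to\reals^s$ with $\|u-OMg\|\le\xi/8$ in every audit. We work on this event.

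Since $\lev(P)\le A$, there is a vector $a\in\reals^s$ with $\|a\|\le A$ such that $\E_Pg=\langle a,OMg\rangle$ for all $g$.

\emph{There are few rounds.} In an audit, $\Delta$ is within $\xi/4$ of $\Delta^*=\E_Q[g(O\phi-r)]$. An update therefore decreases $\E_Q\|O\phi-r\|^2$ by
\[
2\langle\Delta,\Delta^*\rangle-\|\Delta\|^2\,\E_Qg^2\ \ge\ \|\Delta\|^2-\tfrac{\xi}{2}\|\Delta\|\ \ge\ \tfrac12\|\Delta\|^2 .
\]
This potential starts at no more than $s$, by Observation~\ref{obs:basic}. So $\sum\|\Delta\|^2\le2s$ over all updates. It follows that there are at most $2s/\xi^2$ updates, of total length at most $2s/\xi$.

Swapping in $u$ multiplies $|\det B|$ by $\kappa=\|B^{-1}u\|_\infty>2$, by Cramer's rule. The determinant starts at $(\lambda/A)^s$. It never exceeds $2^s$, because all columns have length at most $2$. Thus
\begin{equation}\label{eq:swaps}
\prod_{\text{swaps}}\kappa\le(2A/\lambda)^s\le2^q ,
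\end{equation}
and there are at most $q$ swaps. So the caps on rounds, swaps and updates are never exceeded.

\emph{The set $G$ is large.} Put $\theta=B^\top a-\alpha$. We always have $\|\theta\|_\infty\le\lambda$. Indeed, a column $(\lambda/A)e_j$ has value $0$ and has inner product at most $\lambda$ in absolute value with $a$, while a column from an audit has error at most $A\xi/8+\lambda/2$. Define
\[
\mu^*=\langle a,r\rangle=\mu+\langle\theta,v\rangle .
\]
If $g$ passes then $\|\Delta^*\|\le2\xi$. Taking the inner product with $a$ gives
\begin{equation}\label{eq:pass}
\bigl|\E_Pg-\E_Q[g\mu^*]\bigr|\le2A\xi .
\end{equation}

Consider a round that reaches step 5. The function $g=\sign(v[i])$ has passed, so its coordinates satisfy $\|B^{-1}u\|_\infty\le2$ and $\|u-\E_Q[gr]\|\le2\xi$. By \eqref{eq:inverse},
\[
\E_Q|v[i]|=\bigl(B^{-1}\E_Q[gr]\bigr)[i]\le2+4A\sqrt s\,\xi/\lambda\le3 .
\]
Hence $\E_Q\|v\|_1\le3s$. Outside $G$ we have $\mu^*\le(4s+1)\lambda\|v\|_1$. Applying \eqref{eq:pass} to $1-1_G$ gives
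\begin{equation}\label{eq:large}
1-P(G)\le2A\xi+15s^2\lambda\le\eps/3 .
\end{equation}

\emph{The answers are valid for a reweighting of $P$.} For $\vartheta\in[-\lambda,\lambda]^s$, define $t_\vartheta=\langle\vartheta,v\rangle/\mu$ on $G$, so that $|t_\vartheta|\le1/(4s)$. Let $W_\vartheta=1/(1+t_\vartheta)$ on $G$ and $W_\vartheta=0$ elsewhere. On $G$ this weight lies in $[4/5,4/3]$. By \eqref{eq:large}, $\E_PW_\vartheta\ge2/3$. Let $P_\vartheta$ be the probability distribution proportional to $W_\vartheta P$. It is noiseless for $\cC$.

Write $t=t_\theta$ and $\zeta=(4s)^{-J}$, and truncate the series for $W_\theta$:
\[
V=1_G\sum_{j<J}(-t)^j .
\]
Since $\mu^*=\mu(1+t)$ on $G$, we have
\begin{equation}\label{eq:series}
V=W_\theta\bigl(1-(-t)^J\bigr),\qquad V\mu^*=1_G\,\mu\,\bigl(1-(-t)^J\bigr).
\end{equation}
Moreover $t=\langle\theta/(s\lambda),w\rangle$ and $\|\theta/(s\lambda)\|_1\le1$. So $V$ is a linear combination of monomials whose coefficients have total absolute value at most $J$.

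Let $f$ be the constant $1$ or a query answered in this round. Its product with every monomial has passed, so \eqref{eq:pass} gives
\[
\bigl|\E_P[Vf]-\E_Q[V\mu^*f]\bigr|\le2JA\xi .
\]
The monomial $1_G$ has passed too, so $\E_Q[1_G\mu]\le\frac43\E_Q[1_G\mu^*]\le\frac43(1+2A\xi)\le\frac53$. Combining these bounds with \eqref{eq:series} yields
\begin{equation}\label{eq:key}
\bigl|\E_P[W_\theta f]-\E_Q[1_G\mu f]\bigr|\le\tfrac43\zeta+2JA\xi+\tfrac53\zeta\le\tau/25 .
\end{equation}

The vector $\theta$ depends on $O$, which may depend on the coins of $\cL$. We remove this dependence by rounding. Fix in advance a set $\Theta\subseteq[-\lambda,\lambda]^s$ of at most $(9/\tau)^s$ points that comes within $\lambda\tau/8$ of every point of the cube in the maximum norm. Let $\vartheta\in\Theta$ be nearest to $\theta$. Then $|t_\vartheta-t|\le\tau/32$ on $G$, and so $|W_\vartheta-W_\theta|\le\tau/18$. By \eqref{eq:key}, the two estimates in step 5 are within
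\[
\tau/25+\tau/18+\tau/100\le\tau/9
\]
of $\E_P[W_\vartheta f]$ and $\E_PW_\vartheta$, respectively. The second estimate is at least $5/9$. Their ratio is thus within $(2\tau/9)/(5/9)<\tau$ of $\E_{P_\vartheta}f$. All answers in the round are valid for $P_\vartheta$.

\emph{The output is accurate.} In each round with $P(G)>0$, the distributions $P_\vartheta$ for $\vartheta\in\Theta$ are determined before $\cL$ starts. For any one of them, the probability that all answers are valid and $\cL$ nevertheless fails is at most $\delta'$. By a union bound over rounds and over $\Theta$, this never happens, except with probability $\delta/2$. In the last round, then, $\cL$ outputs $h$ with $\err_{P_\vartheta}(h)\le\eps/3$ for some $\vartheta\in\Theta$. By \eqref{eq:large} and the range of $W_\vartheta$,
\[
\err_P(h)\le\eps/3+\tfrac54\cdot\tfrac43\,\err_{P_\vartheta}(h)\le\eps .
\]
This proves (a).

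\emph{Guessing the coarse answers.} For (b), consider the valid oracle that answers a coarse query $g$ with the multiple of $\lambda$ nearest to $\E_Pg$. At such a query,
\[
\langle a,u\rangle=\langle\alpha,B^{-1}u\rangle+\langle\theta,B^{-1}u\rangle ,
\]
and the last term is at most $s\kappa\lambda$ in absolute value. So the oracle's answer is within $(s\kappa+1)\lambda$ of the known number $\langle\alpha,B^{-1}u\rangle$. That range contains at most $4s\kappa$ multiples of $\lambda$. We guess uniformly among those that lie in $[-2,2]$, and abort if there are none.

Fix samples and coins for which the analysis above succeeds with this oracle and $\delta=1/2$. By \eqref{eq:swaps}, all guesses agree with the oracle with probability at least $(8s)^{-q}$. It therefore suffices to collect the outputs of $\lceil2(8s)^q\ln(1/\delta)\rceil$ independent runs. The caps keep every run polynomial, and $(8s)^q=(sA/\eps)^{O(s\log2s)}$.
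\end{proof}

We now state the lemma that supplies the coordinates.

\begin{lemma}\label{lem:coord}
Let $\rho$ have rank at most $s$. Suppose that functions $g_1,\ldots,g_N:\Omega\to[-1,1]$ are chosen adaptively, and that each must be answered with a vector $u_j\in\reals^s$ before the next is chosen. Using $\poly(N,s,1/\iota,\log(1/\delta))$ pairs, function evaluations and other operations, one can ensure that with probability at least $1-\delta$ there is a linear isometry $O:H\to\reals^s$ with $\|u_j-OMg_j\|\le\iota$ for all $j$.
\end{lemma}

Appendix~\ref{ap:coord} contains the proof. Answering the coarse queries from examples gives the result announced in the introduction.

\begin{corollary}\label{cor:fewshot}
Let $\cC$ be SQ learnable. Let $\rho$ have rank at most $s$, and let each domain be labeled by its own concept from $\cC$. Given pairs from $\rho$ and $O\bigl(s^5\eps^{-2}\log^2\frac{s}{\eps\delta}\bigr)$ examples from a fresh domain $z\sim\nu$, one can find $h$ with $\err_{D_z}(h)\le\eps$, with probability at least $1-\delta$, in time $\poly(n,s,1/\eps,1/\delta)$.
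\end{corollary}

\begin{proof}
By Observation~\ref{obs:basic} and Markov's inequality, $\lev(D_z)\le\sqrt{3s/\delta}$ except with probability $\delta/3$. Run LFP with this value of $A$ and failure probability $\delta/3$. Answer each coarse query by averaging over $O(\lambda^{-2}\log(q/\delta))$ unused examples from $z$.
\end{proof}

For any learner, efficient or not, the training datasets cannot be made smaller, and the dependence on $s$ cannot be made sublinear.

\begin{observation}
Let $\cC$ be the class of halfspaces, and let $\eps=\delta=1/10$. With training datasets of size one, more than $n/2$ examples of the new domain are needed even for $s=2$. With pairs, more than $(s-1)/2$ are needed for every power of two $s$ with $2\le s\le n+1$.
\end{observation}

\begin{proof}
Halfspaces realize every labeling of the standard basis vectors. For the first claim, let $b$ be a uniformly random labeling of all $n$ of them. Take two equally likely domains, both uniform on these vectors, labeled by $b$ and by $1-b$.

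For the second claim, let $s=2^k$ and identify $s-1$ basis vectors with the nonzero elements of $\mathbb F_2^k$. Let $b$ be a uniformly random labeling of them. Each $z\in\mathbb F_2^k$ is an equally likely domain, uniform on these vectors and labeled by $b(x)\oplus\langle z,x\rangle$. Any two distinct points are linearly independent, so they receive independent uniform labels.

In both cases the training data are independent of $b$. The label of a point not seen in the new domain is then a fair coin. A learner that sees at most half of the points has expected error at least $1/4>\eps+\delta$.
\end{proof}

\section{Multi-Domain Massart Noise}\label{sec:massart}

We now ask for a single classifier that is accurate across domains, with no examples from the test domain. We write $\err_\rho$ for $\err_Q$.

\paragraph{Assumption $\cP_\MDM(s)$.} There is a concept $c\in\cC$ such that in domain $z$ each label $c(x)$ is flipped independently with probability $\eta(z)\le\eta_b<1/2$. The marginals of the domains on $\cX$ span a space of dimension at most $s$. The learner knows $s$ and $\gamma=1-2\eta_b$.

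\medskip
With datasets of size one, $\cP_\MDM(2)$ already contains the standard Massart model. Given any noise rates $\eta(x)\le\eta_b$, assign $x$ to a domain of rate $\eta_b$ with probability $\eta(x)/\eta_b$, and to a domain of rate $0$ otherwise. The pooled distribution is the given one. So for halfspaces, under the assumption of \cite{DKMR}, the dataset size in part (a) below is the smallest possible.

\begin{theorem}\label{thm:massart}
Let $\cC$ be SQ learnable. Under $\cP_\MDM(s)$ one can output $h$ with $\err_\rho(h)\le\err_\rho(c)+\eps$, with probability at least $1-\delta$,
\begin{enumerate}
\item[(a)] from datasets of size two, in time $(s/(\gamma\eps))^{O(s\log2s)}\poly(n,\log(1/\delta))$; or
\item[(b)] from datasets of size $\poly(s/(\gamma\eps))$, in time $\poly(n,s,1/\gamma,1/\eps,\log(1/\delta))$.
\end{enumerate}
\end{theorem}

The idea is to enlarge the family of domains so that its span contains the noiseless pooled distribution, and to apply Theorem~\ref{thm:main} to that distribution. Part (b) also borrows the relabeling step of \cite{GKLW}, which we need only at coarse accuracy.

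\begin{proof}
Flip all the labels of each dataset together, with probability $1/2$. This simulates a distribution $\rho'$ whose domains are the $D_z$ and their label-flipped versions $D_z^-$. Let $P_z$ be $D_z$ with the true labels. Both $P_z$ and its flipped version depend linearly on the marginal of $D_z$, so $\rho'$ has rank at most $2s$. Inverting the noise, as in \cite{Kearns}, gives
\begin{equation}\label{eq:denoise}
P_z=\frac{(1-\eta(z))D_z-\eta(z)D_z^-}{1-2\eta(z)} .
\end{equation}
From here on, $M$ and leverage refer to $\rho'$. Let $P=\E_zP_z$. By \eqref{eq:denoise} and the Cauchy--Schwarz inequality,
\[
|\E_Pf|\le\gamma^{-1}\E_z\max\bigl\{|\E_{D_z}f|,|\E_{D_z^-}f|\bigr\}\le\sqrt2\,\gamma^{-1}\|Mf\| .
\]
Thus $\lev(P)\le\sqrt2/\gamma$. Also $\err_\rho(h)\le\err_\rho(c)+\err_P(h)$ for every $h$. For (a), apply Theorem~\ref{thm:main}(b) to $P$ with accuracy $\eps/2$. Estimate $\err_\rho$ to within $\eps/4$ for each hypothesis on the list, and return the best.

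For (b), apply Theorem~\ref{thm:main}(a) to $P$, and let $\lambda/2$ be its coarse tolerance. To answer the coarse queries, it suffices to generate independent examples from a distribution within total variation distance $\sigma=\lambda/8$ of $P$. We generate each example from one fresh dataset, whose domain we call $z$, and from fresh pairs.

By \eqref{eq:denoise} and Observation~\ref{obs:basic}, $\E_z\lev(P_z)^2\le4s/\gamma^2$. Hence $\lev(P_z)\le A'=\gamma^{-1}\sqrt{32s/\sigma}$ except with probability $\sigma/8$. We run LFP for $P_z$ with leverage bound $A'$, accuracy $\sigma/8$ and failure probability $\sigma/8$. Let $\lambda'/2$ be its coarse tolerance. We make one such run for each $\eta'$ in a grid of spacing at most $\gamma^2\lambda'/8$ on $[0,\eta_b]$. In each run we answer the coarse queries from unused examples of the dataset, using \eqref{eq:denoise} with $\eta'$ in place of $\eta(z)$.

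The expectation of a query under the right side of \eqref{eq:denoise} is $2\gamma^{-2}$-Lipschitz in the noise rate. So at the grid point nearest $\eta(z)$ the bias is at most $\lambda'/4$. With $\poly(s/(\gamma\eps))$ examples, all answers in that run are valid except with probability $\sigma/8$.

Next we use more of the dataset to estimate $\err_{D_z}$ for every resulting hypothesis to within $\gamma\sigma/8$, except with probability $\sigma/8$. Let $h_z$ be the one with the smallest estimate. Since $\err_{D_z}=\eta(z)+(1-2\eta(z))\err_{P_z}$, we have $\err_{P_z}(h_z)\le3\sigma/8$ unless one of the four failures above occurred.

Finally, take one more unused point $x$ from the dataset and return $(x,h_z(x))$. The point has the same marginal as under $P$, and its label is wrong with probability at most $\sigma$. In all we used $\poly(s/(\gamma\eps))$ examples of the dataset.
\end{proof}

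\paragraph{Comparison with the earlier reduction.} The reduction in \cite{GKLW} allows any rank and any class learnable under classification noise, but each dataset must be as large as the sample complexity of the class. Theorem~\ref{thm:massart} needs bounded rank and an SQ learner. In return, its dataset size does not depend on the class at all. It does not settle the question of \cite{GKLW} for unbounded rank.

\section{Decision Trees, DNF Formulas and Polytopes}\label{sec:trees}

We next allow the overall target to lie outside any class that is known to be efficiently learnable.

\paragraph{Assumption $\cP_{PW}(\cC,s)$.} There are at most $s$ domains. For any two domains $z,z'$, possibly equal, the distribution $P_{zz'}=(D_z+D_{z'})/2$ is noiseless for $\cC$.

\medskip
When $\cC$ is the class of halfspaces, this assumption covers the following targets, under any distribution of examples.
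\begin{itemize}
\item A decision tree with $s$ leaves whose nodes test halfspaces, with one domain per leaf. Two leaves are separated by the test at their lowest common ancestor.
\item A DNF formula with $s-1$ terms, with one domain inside each term and one domain for the negative examples.
\item An intersection of $s-1$ halfspaces, with one domain for the positive examples and one domain outside each halfspace.
\end{itemize}
With datasets of size one these are the ordinary PAC problems. For the third, Daniely and Vardi \cite{DV} show that error $1/10$ requires time $n^{\Omega(s)}$ for constant $s$, under an assumption on local pseudorandom generators. A second example per dataset takes $s$ out of the exponent of $n$.

\begin{theorem}\label{thm:pairwise}
Let $\cC$ be SQ learnable. Under $\cP_{PW}(\cC,s)$ one can output $h$ with $\err_\rho(h)\le\eps$, with probability at least $1-\delta$,
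\begin{enumerate}
\item[(a)] from datasets of size two, in time $(s/\eps)^{O(s^3\log2s)}\poly(n,\log(1/\delta))$; or
\item[(b)] from datasets of size $\poly(s,1/\eps,\log(1/\delta))$, in time $\poly(n,s,1/\eps,1/\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call a domain \emph{heavy} if $\nu(z)\ge\eps/(4s)$. The other domains have total probability at most $\eps/4$. Let $z_1,\ldots,z_K$ be a sequence of domains that includes every heavy one. Suppose that we have hypotheses $h_{ij}=h_{ji}$ with error at most $\eps/(8K)$ on $P_{z_iz_j}$, and put
\[
h=\bigvee_{i}\bigwedge_{j}h_{ij}.
\]
Take $(x,y)$ from $D_{z_i}$. Except with probability $\eps/4$, we have $h_{ij}(x)=y$ for every $j$. If $y=1$, then the $i$th conjunction is true. If $y=0$, then the $j$th conjunction contains the false term $h_{ji}(x)$, for every $j$. Hence $\err_\rho(h)\le\eps/2$.

For (a), let the sequence consist of the heavy domains, so $K\le s$. By Observation~\ref{obs:basic}, each $P_{z_iz_j}$ has leverage at most $\sqrt{4s/\eps}$. The procedure of Theorem~\ref{thm:main}(b) does not depend on the target distribution. So a single list, computed with accuracy $\eps/(8s)$ and failure probability $1/(2s^2)$, contains suitable $h_{ij}$ for all $i,j$ with probability at least $1/2$. Form $h$ for every symmetric table that has at most $s$ rows and entries from the list. Repeat with $O(\log(1/\delta))$ independent lists. Estimate the error of every candidate to within $\eps/4$, and return the best.

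For (b), draw $K=\lceil(4s/\eps)\ln(4s/\delta)\rceil$ datasets, and let $z_1,\ldots,z_K$ be their domains. With probability at least $1-\delta/2$, these include every heavy domain and no domain of probability below $\delta/(4sK)$. Every $P_{z_iz_j}$ then has leverage at most $\sqrt{4sK/\delta}$. Obtain $h_{ij}$ from Theorem~\ref{thm:main}(a), answering the coarse queries from unused examples of datasets $i$ and $j$, with total failure probability $\delta/(2K^2)$ for each $i\le j$.
\end{proof}

For trees that test single variables, pairs suffice in fully polynomial time.

\paragraph{Assumption $\cP_{DT}(s,n)$ \cite{GKLW}.} The labels are computed by a decision tree on $\{0,1\}^n$ with at most $s$ leaves, and the domain of an example is the leaf that it reaches.

\medskip
The algorithm of \cite{GKLW} is analyzed for datasets of size $4n/(\eps\delta)$. The following algorithm grows a tree from a set $S$ of pairs.
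\begin{enumerate}
\item If all pairs in $S$ have the same label, return a leaf with that label.
\item Otherwise, find a variable on which the two points of every pair in $S$ agree, but which is not constant over $S$.
\item Split $S$ on this variable, and recurse on the two parts.
\end{enumerate}

\begin{theorem}\label{thm:trees}
Under $\cP_{DT}(s,n)$, given $d\ge(4s/\eps)\ln(2s3^n/\delta)$ pairs, this algorithm runs in time $\poly(n,d)$ and has error at most $\eps$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
A variable as in step 2 always exists: take the one tested at the lowest common ancestor of the target leaves that occur in $S$. Both parts of each split are nonempty, so the output has at most $d$ leaves.

Let $\beta=\eps/(4s)$. For each target leaf $z$ and each subcube $C$, consider the event that a pair comes from $z$ and has exactly one point in $C$. Consider also the event that it comes from $z$ and has both points in $C$. There are at most $2s3^n$ such events. With probability at least $1-\delta$, each of them that has probability at least $\beta$ occurs in the training data. Assume this.

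Fix $z$ with $\nu(z)\ge4\beta$. Let $C$ be the subcube of any node of the output tree, and let $p=\Pr_{D_z}[x\in C]$. No training pair has exactly one point in $C$, so
\[
\min\{p,1-p\}\le2p(1-p)<\beta/\nu(z)\le1/4 .
\]
The root has $p=1$. A node with $p>3/4$ has a child with $p>3/8$, and the displayed bound forces $p>3/4$ for that child too. Following such children, we reach an output leaf with $1-p<\beta/\nu(z)$. Since $\nu(z)p^2\ge\beta$, this leaf contains a training pair from $z$, so it carries the label of $z$. Domain $z$ therefore contributes at most $\beta$ to the error. Every remaining domain contributes less than $4\beta$, and so the total error is at most $4s\beta=\eps$.
\end{proof}

\section{Conclusions and Open Directions}

When the domains have low rank, knowing that two examples came from the same source is enough to turn a rough description of a new domain into precise statistics of a reweighting of it. The reweighting is invisible to a distribution-free learner, so the number of examples needed from any one domain is governed by the rank alone.

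Three questions remain. The first is whether Theorems~\ref{thm:massart}(a) and~\ref{thm:pairwise}(a) can be made polynomial in $s$. Their exponential cost comes only from searching over the coarse answers. The second is the true cost of learning a new domain efficiently, which lies between $s$ and $\tilde O(s^5)$ examples at constant accuracy. We have not tried to optimize the exponent. The third is whether small datasets help for classes, such as parities, that are efficiently learnable but not with statistical queries.

\begin{thebibliography}{99}\small
\bibitem{Ali} M.~Aliakbarpour, K.~Bairaktari, G.~Brown, A.~Smith, N.~Srebro and J.~Ullman. Metalearning with very few samples per task. \emph{COLT}, 2024.
\bibitem{AK} B.~Awerbuch and R.~Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. \emph{STOC}, 2004.
\bibitem{BB} M.-F.~Balcan and A.~Blum. A discriminative model for semi-supervised learning. \emph{J.~ACM}, 2010.
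\bibitem{Baxter} J.~Baxter. A model of inductive bias learning. \emph{JAIR}, 2000.
\bibitem{BFKV} A.~Blum, A.~Frieze, R.~Kannan and S.~Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica}, 1998.
\bibitem{BM} A.~Blum and T.~Mitchell. Combining labeled and unlabeled data with co-training. \emph{COLT}, 1998.
\bibitem{DV} A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. \emph{COLT}, 2021.
\bibitem{DGT} I.~Diakonikolas, T.~Gouleakis and C.~Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. \emph{NeurIPS}, 2019.
\bibitem{DKMR} I.~Diakonikolas, D.~Kane, P.~Manurangsi and L.~Ren. Cryptographic hardness of learning halfspaces with Massart noise. \emph{NeurIPS}, 2022.
\bibitem{DuV} J.~Dunagan and S.~Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. \emph{Math.\ Programming}, 2008.
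\bibitem{DHS} C.~Dwork, L.~Hu and H.~Shao. How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. 2025.
\bibitem{GKLW} V.~K.~Garg, A.~Kalai, K.~Ligett and Z.~S.~Wu. Learn to expect the unexpected: probably approximately correct domain generalization. arXiv:2002.05660, 2020.
\bibitem{HSJ} R.~Hanashiro, A.~Shetty and P.~Jaillet. Is multi-distribution learning as easy as PAC learning: sharp rates with bounded label noise. arXiv:2602.21039, 2026.
\bibitem{HKRR} \'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold and G.~Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
\bibitem{Jain} A.~Jain, R.~Sen, W.~Kong, A.~Das and A.~Orlitsky. Linear regression using heterogeneous data batches. \emph{NeurIPS}, 2024.
\bibitem{Kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J.~ACM}, 1998.
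\bibitem{Kim} M.~Kim, C.~Kern, S.~Goldwasser, F.~Kreuter and O.~Reingold. Universal adaptability: target-independent inference that competes with propensity scoring. \emph{PNAS}, 2022.
\bibitem{Kong} W.~Kong, R.~Somani, Z.~Song, S.~Kakade and S.~Oh. Meta-learning for mixed linear regression. \emph{ICML}, 2020.
\bibitem{Patel} S.~Patel. A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780, 2026.
\bibitem{PS} R.~Powers and E.~St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Comm.\ Math.\ Phys.}, 1970.
\bibitem{RSS} Y.~Rabani, L.~Schulman and C.~Swamy. Learning mixtures of arbitrary distributions over large discrete domains. \emph{ITCS}, 2014.
\bibitem{RTTV} O.~Reingold, L.~Trevisan, M.~Tulsiani and S.~Vadhan. Dense subsets of pseudorandom sets. \emph{FOCS}, 2008.
\bibitem{TKH} C.~Tosh, A.~Krishnamurthy and D.~Hsu. Contrastive learning, multi-view redundancy, and linear models. \emph{ALT}, 2021.
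\bibitem{TTV} L.~Trevisan, M.~Tulsiani and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}, 2009.
\bibitem{VS} R.~Vandermeulen and C.~Scott. An operator theoretic approach to nonparametric mixture models. \emph{Ann.\ Statist.}, 2019.
\bibitem{Vardi} G.~Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
\end{thebibliography}

\appendix

\section{Computing coordinates from pairs}\label{ap:coord}

\begin{proof}[Proof of Lemma~\ref{lem:coord}]
We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the trace norm. For $j\times s$ matrices $U,V$, let $\dist(U,V)=\min_S\|U-VS\|_F$, where $S$ ranges over the orthogonal $s\times s$ matrices. This distance satisfies the triangle inequality, and a minimizing $S$ can be computed by a singular value decomposition.

Let $\Gamma=UU^\top$ and $\Gamma'=VV^\top$. Then
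\[
\dist(U,V)^2=\tr\Gamma+\tr\Gamma'-2\|U^\top V\|_* .
\]
By the polar decomposition, $\|U^\top V\|_*=\|\sqrt\Gamma\sqrt{\Gamma'}\|_*\ge\tr(\sqrt\Gamma\sqrt{\Gamma'})$. The Powers--St{\o}rmer inequality \cite{PS} states that $\|\sqrt\Gamma-\sqrt{\Gamma'}\|_F^2\le\|\Gamma-\Gamma'\|_*$ for positive semidefinite matrices. Since $\Gamma-\Gamma'$ has rank at most $2s$, we conclude that
\begin{equation}\label{eq:gram}
\dist(U,V)^2\le\|\sqrt\Gamma-\sqrt{\Gamma'}\|_F^2\le\sqrt{2s}\,\|\Gamma-\Gamma'\|_F .
\end{equation}

Fix any linear isometry $O_0:H\to\reals^s$. Let $U_j$ be the matrix with rows $O_0Mg_1,\ldots,O_0Mg_j$, and put $\iota'=\iota/(2N)$. When $g_j$ arrives, we use \eqref{eq:pair} and fresh pairs to compute a symmetric estimate of $U_jU_j^\top$ with Frobenius error at most $\iota'^2/(2\sqrt{2s})$. By Hoeffding's inequality, polynomially many pairs achieve this except with probability $\delta/N$. We replace the estimate by the nearest positive semidefinite matrix of rank at most $s$, which at most doubles the error, and factor that matrix as $V_jV_j^\top$ with $V_j$ of size $j\times s$. By \eqref{eq:gram}, $\dist(V_j,U_j)\le\iota'$.

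Let $Y_{j-1}$ be the matrix whose rows are the previous answers, and assume inductively that $\dist(Y_{j-1},U_{j-1})\le2(j-1)\iota'$. Multiply $V_j$ by the orthogonal matrix that brings its first $j-1$ rows closest to $Y_{j-1}$, and answer with its last row. By the triangle inequality, the rotated $V_j$ satisfies $\|Y_j-V_j\|_F\le(2j-1)\iota'$. Hence $\dist(Y_j,U_j)\le2j\iota'$, which completes the induction.

At the end, $\dist(Y_N,U_N)\le\iota$. Composing $O_0$ with the orthogonal matrix that attains this distance gives the required isometry $O$.
\end{proof}

\end{document}
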